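\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{algorithm}
\usepackage{cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\begin{center}
\textbf{\large The exact relaxation threshold of the stochastic coordinate descent inertial Krasnosel'skii--Mann algorithm}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}
We determine how much inertia and relaxation the Krasnosel'skii--Mann iteration tolerates when only a random set of blocks is evaluated at each step. Let $p$ be the largest activation probability of a block, and let the inertial parameters vary arbitrarily in $[0,\alpha]$, where $0<\alpha<1$. For every nonexpansive operator with a fixed point, we prove almost sure weak convergence whenever the relaxation parameters are not summable and do not exceed
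\[
\rho^*(\alpha,p)=\frac{(1-\alpha)^2}{1-\alpha+2p\alpha^2}.
\]
With any larger constant relaxation, a plane rotation makes the iterates diverge almost surely. Earlier conditions for this scheme do not depend on $p$ and do not go beyond $\rho^*(\alpha,1)$. The proof uses a coupling, which shows that the sampling noise stored in the momentum has nonpositive correlation with the discounted sum of later updates. We also find the threshold for quasi-nonexpansive operators. It equals $\rho^*$ when $p=1$ and is strictly smaller for every $p<1$. As an application, we enlarge the parameter range of an inertial stochastic minibatch primal-dual algorithm.

\medskip
\noindent\textbf{MR Subject Classification} 47H09, 47J26, 90C25

\section{Introduction}

Our aim is to find the exact range of parameters in which the iteration
\begin{equation}\label{it}
w^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad x^{k+1}=w^k+\rho_kS_k(Tw^k-w^k)
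\end{equation}
converges to a fixed point of $T$. Here $T$ acts on a product $\Z=\Z_1\times\dots\times\Z_J$ of separable real Hilbert spaces, and $S_k$ is the orthogonal projection onto a random set of blocks. Without inertia, this is the method of Bianchi, Hachem and Iutzeler \cite{BHI} and of Combettes and Pesquet \cite{CP}. Wen, Tang and Peng \cite{WTP} proposed \eqref{it} as the basis of their stochastic primal-dual algorithms. Their main result \cite[Theorem 5.1]{WTP} asserts almost sure convergence for nonexpansive $T$ in finite dimension, provided that $(\alpha_k)$ is nondecreasing, $\alpha_1=0$, $\alpha_k\le\alpha<1$, and
\begin{equation}\label{old}
0<\inf_l\rho_l\le\rho_k<\frac{\hat\delta-\alpha[\alpha(1+\alpha)+\alpha\hat\delta+\theta]}{\hat\delta[1+\alpha(1+\alpha)+\alpha\hat\delta+\theta]}
\end{equation}
for some $\theta,\hat\delta>0$. This is the condition of Bo\c t, Csetnek and Hendrich \cite{BCH} for the deterministic iteration, and it takes no account of the sampling.

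We make three contributions.

(I) We replace \eqref{old} by $0\le\rho_k\le\rho^*(\alpha,p)$ and $\sum_k\rho_k=\infty$, with no monotonicity of either parameter sequence (Theorem \ref{main}). For the deterministic iteration, the strict bound $\rho<\rho^*(\alpha,1)$ is known from Attouch and Cabot \cite{AC} and Maul\'en, Fierro and Peypouquet \cite{MFP}. Our bound is larger for every $p<1$, and it tends to $1-\alpha$ as $p\to0$. For example, if $\alpha=0.9$ and one block out of $100$ is drawn uniformly, the admissible relaxation rises from about $0.0058$ to about $0.086$.

(II) We prove that $\rho^*(\alpha,p)$ cannot be increased, whatever the sampling law. Wen, Yue, Tang and Peng \cite{WYTP} stated convergence for quasi-nonexpansive operators with the bound in \eqref{old}. We compute the threshold $\rho^\circ(\alpha,p)$ of that class too (Theorems \ref{quasi} and \ref{sharp}), and obtain
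\begin{equation}\label{gap}
\rho^\circ(\alpha,1)=\rho^*(\alpha,1)<\rho^\circ(\alpha,p)<\rho^*(\alpha,p)\qquad(0<p<1).
\end{equation}
Randomization thus separates the two classes. In particular, (I) cannot be proved by a Fej\'er argument that applies nonexpansiveness only between an iterate and a fixed point. Our proof also applies it between two coupled runs of the algorithm.

(III) We apply the result to the stochastic minibatch primal-dual method of \cite{WTP} with scalar step sizes.

Section 2 fixes the notation and collects two probabilistic lemmas. Section 3 states and proves the convergence theorems and relates them to other methods. Section 4 constructs the divergent examples. Section 5 treats minibatch optimization, and Section 6 concludes.

\section{Preliminaries}

The inner product and norm of $\Z$ are written $\ip\cdot\cdot$ and $\|\cdot\|$, and $x_i$ is the $i$-th block of $x$.

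\begin{ass}\label{samp}
The random subsets $\zeta^k$ of $\{1,\dots,J\}$ are i.i.d., and $p_i:=\mathbb P(i\in\zeta^1)>0$ for every $i$.
\end{ass}

This assumption is in force throughout. We set $p=\max_ip_i$, and we let $S_k$ be the projection onto the blocks in $\zeta^{k+1}$. Its mean $P=\E S_k$ multiplies block $i$ by $p_i$. Put $\mathcal F^k=\sigma(S_1,\dots,S_{k-1})$ and $\E_k=\E[\,\cdot\mid\mathcal F^k]$. Initial points and parameters are deterministic. Hence $x^k$ and $w^k$ are $\mathcal F^k$-measurable and take finitely many values.

As in \cite{BHI,CP}, we use the weighted inner product $x\bullet y=\sum_ip_i^{-1}\ip{x_i}{y_i}$ and its norm $\tn\cdot$. Note that $\tn x^2\ge\|x\|^2/p$. For fixed $a,b,d,d'\in\Z$, expanding block by block gives
\begin{equation}\label{id}
\E[(a+S_kd)\bullet(b+S_kd')]=a\bullet b+\ip a{d'}+\ip db+\ip d{d'}.
\end{equation}
We also write $\|x\|_P^2=\ip{Px}x$.

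\begin{defn}
An operator $T:\Z\to\Z$ is \emph{nonexpansive} if $\|Tw-Tw'\|\le\|w-w'\|$ for all $w,w'$. With $g=Tw-w$ and $g'=Tw'-w'$, this reads
\begin{equation}\label{ne}
2\ip{w-w'}{g-g'}+\|g-g'\|^2\le0.
\end{equation}
It is \emph{quasi-nonexpansive} if $\Fix T\ne\emptyset$ and \eqref{ne} holds whenever $w'\in\Fix T$. It is \emph{$a$-averaged}, $0<a\le1$, if $I+(T-I)/a$ is nonexpansive.
\end{defn}

\begin{defn}
The operator $I-T$ is \emph{demiclosed at $0$} if $w^k\rightharpoonup w$ and $Tw^k-w^k\to0$ imply $w\in\Fix T$. This holds for every nonexpansive $T$ \cite{BC}, and for every continuous $T$ in finite dimension.
\end{defn}

\begin{lem}[see \cite{CP}]\label{opial}
Let $I-T$ be demiclosed at $0$ and $\Fix T\neq\emptyset$. Let $(w^k)$ be a random sequence such that $Tw^k-w^k\to0$ a.s.\ and, for each $x^*\in\Fix T$, $\tn{w^k-x^*}$ converges a.s. Then a.s.\ $(w^k)$ converges weakly to a point of $\Fix T$.
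\end{lem}

\begin{proof}
On one event of probability one, $\tn{w^k-x^*}$ converges for all $x^*$ in a countable dense subset of $\Fix T$, hence for all $x^*\in\Fix T$. Weak cluster points are a.s.\ fixed points, so Opial's lemma \cite{BC} applies in $(\Z,\bullet)$.
\end{proof}

\begin{lem}\label{levy}
Let $A_k\in\mathcal F^k$, and fix a block $i$ and an integer $L\ge1$. Let $R_k$ be the event that $S_k,\dots,S_{k+L-1}$ all select block $i$. Almost surely, if $A_k$ occurs infinitely often, then so does $A_k\cap R_k$.
\end{lem}

\begin{proof}
We have $A_k\cap R_k\in\mathcal F^{k+L}$ and $\mathbb P(A_k\cap R_k\mid\mathcal F^k)=p_i^L\mathbf 1_{A_k}$. By L\'evy's extension of the Borel--Cantelli lemma \cite{W}, adapted events occur infinitely often, a.s., where their conditional probabilities have infinite sum. Apply this along each residue class of $k$ modulo $L$.
\end{proof}

\section{Coordinate descent with inertia}

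\subsection{The algorithm and its convergence}

\begin{algorithm}[H]
\caption{Randomized inertial Krasnosel'skii--Mann iteration \cite{WTP}.}
Initialization: take $x^0,x^1\in\Z$ and sequences $(\alpha_k)$, $(\rho_k)$.\\
Step $k\ge1$: form $w^k=x^k+\alpha_k(x^k-x^{k-1})$, draw $\zeta^{k+1}$, and set
\[
x_i^{k+1}=\begin{cases}w_i^k+\rho_k\big((Tw^k)_i-w_i^k\big),&i\in\zeta^{k+1},\\ w_i^k,&i\notin\zeta^{k+1}.\end{cases}
\]
\end{algorithm}

Fix $\alpha\in(0,1)$ and put
\begin{equation}\label{const}
t=\frac{\alpha}{1-\alpha},\qquad c=2p\alpha t,\qquad \rho^*=\rho^*(\alpha,p)=\frac{1-\alpha}{1+c}=\frac{(1-\alpha)^2}{1-\alpha+2p\alpha^2}.
\end{equation}

\begin{thm}\label{main}
Let $T$ be nonexpansive with $\Fix T\ne\emptyset$, and suppose that\\
(i) $0\le\alpha_k\le\alpha$ for all $k$;\\
(ii) $0\le\rho_k\le\rho^*(\alpha,p)$ for all $k$, and $\sum_k\rho_k=\infty$.\\
Then, almost surely, $Tx^k-x^k\to0$ and $(x^k)$ converges weakly to a point of $\Fix T$. If $x^0=x^1$ or $\alpha_1=0$, then for every $x^*\in\Fix T$,
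\begin{equation}\label{rate}
\sum_{k\ge1}\rho_k\Big(1-\frac{\rho_k}{\rho^*}\Big)\E\|Tw^k-w^k\|^2\le\tn{x^1-x^*}^2.
\end{equation}
\end{thm}

For quasi-nonexpansive operators, define
\begin{equation}\label{kappa}
\kappa=\sqrt{1+\frac{1-\alpha^2}{p\alpha^2}}-1,\qquad c^\circ=\frac{2\alpha}{\kappa},\qquad\rho^\circ(\alpha,p)=\frac{1-\alpha}{1+c^\circ}.
\end{equation}
Thus $\kappa$ is the positive root of $\alpha^2(1+2p\kappa+p\kappa^2)=1$. This equation gives $\alpha(1+p\kappa)\le1$, that is, $c^\circ\ge c$, with equality exactly when $p=1$. Since $\kappa$ is strictly decreasing in $p$, we obtain \eqref{gap}.

\begin{thm}\label{quasi}
Let $T$ be quasi-nonexpansive with $I-T$ demiclosed at $0$. Suppose that $0\le\alpha_k\le\alpha$ and $0<\inf_k\rho_k\le\sup_k\rho_k<\rho^\circ(\alpha,p)$. Then, almost surely, $(x^k)$ converges weakly to a point of $\Fix T$.
\end{thm}

\subsection{Proofs of convergence}

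We begin with a change of variables. The weights $\tau_k$ below are those of Attouch and Cabot \cite{AC}, and the auxiliary point $z^k$ is customary in the analysis of the heavy ball method \cite{GFJ}. Set
\[
\tau_k=1+\alpha_{k+1}+\alpha_{k+1}\alpha_{k+2}+\cdots,\qquad\beta_k=1-\frac1{\tau_k},\qquad s_k=\tau_k\rho_k.
\]
Then $\tau_k-1=\alpha_{k+1}\tau_{k+1}$, $0\le\beta_k\le\alpha$ and $\rho_k\le s_k\le\rho_k/(1-\alpha)$. Define
\[
m^k=\alpha_k\tau_k(x^k-x^{k-1}),\qquad z^k=x^k+m^k,\qquad g^k=Tw^k-w^k,\qquad h^k=s_kg^k.
\]
By \eqref{it}, $\tau_k(x^{k+1}-x^k)=m^k+S_kh^k$. Therefore
\begin{equation}\label{sys}
z^{k+1}=z^k+S_kh^k,\qquad m^{k+1}=\beta_k(m^k+S_kh^k),\qquad w^k=z^k-\beta_km^k.
\end{equation}
For $x^*\in\Fix T$, inequality \eqref{ne} gives $2\ip{w^k-x^*}{h^k}\le-s_k\|g^k\|^2$. With \eqref{id}, we obtain in the setting of either theorem
\begin{equation}\label{basic}
\E_k\tn{z^{k+1}-x^*}^2\le\tn{z^k-x^*}^2+2\beta_k\ip{m^k}{h^k}-s_k(1-s_k)\|g^k\|^2.
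\end{equation}

The difficulty is that $m^k$ contains the past sampling errors
\[
\xi^j=(S_j-P)h^j,
\]
and $h^k$ depends on them nonlinearly. The next two lemmas control this dependence. We write $B_{j,k}=\beta_j\beta_{j+1}\cdots\beta_k$ for $j\le k$.

\begin{lem}\label{disc}
Let $V(a,b)=\tn a^2-a\bullet b+\tn b^2$, which is nonnegative. For all $a,b,d\in\Z$ and $\beta\in[0,\alpha]$,
\[
\beta\,\E V\big(a+S_kd,\ \beta(b+S_kd)\big)\le V(a,b)+\beta\big[2\ip{a-\beta b}d+(1+c)\|d\|^2\big].
\]
\end{lem}

\begin{proof}
By \eqref{id}, the expectation equals
\[
V(a,\beta b)+(2-\beta)\ip ad+(2\beta^2-\beta)\ip bd+(1-\beta+\beta^2)\|d\|^2.
\]
Put $e=a-(1+2\beta)b$. The right side of the claim minus its left side is
\[
\Delta=V(a,b)-\beta V(a,\beta b)+\beta^2\ip ed+\beta(c+\beta-\beta^2)\|d\|^2.
\]
Moreover,
\begin{align*}
\frac{V(a,b)-\beta V(a,\beta b)}{1-\beta}&=\tn a^2-(1+\beta)\,a\bullet b+(1+\beta+\beta^2)\tn b^2\\
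&=\tfrac14\tn e^2+\tfrac34\tn{e+\tfrac23(1+3\beta)b}^2+\tfrac23\tn b^2\ \ge\ \frac{\|e\|^2}{4p}.
\end{align*}
Hence
\[
\Delta\ge\frac{1-\beta}{4p}\|e\|^2+\beta^2\ip ed+\beta c\|d\|^2\ge\Big(\beta c-\frac{p\beta^4}{1-\beta}\Big)\|d\|^2.
\]
This is nonnegative because $c\ge2p\beta^2/(1-\beta)$.
\end{proof}

\begin{lem}\label{corr}
Under the hypotheses of Theorem \ref{main}, for all $1\le j<N$,
\[
\sum_{k=j+1}^NB_{j,k}\,\E_j\ip{\xi^j}{h^k}\le0.
\]
\end{lem}

\begin{proof}
Fix the values of $S_1,\dots,S_{j-1}$; all expectations in this proof are conditional on them. Let $S_j'$ be a copy of $S_j$ that is independent of the whole sequence $(S_k)$. Run the algorithm a second time, with $S_j'$ in place of $S_j$ and the same projections at all other steps. Mark the second run by primes, and put
\[
\eta=(S_j-S_j')h^j,\qquad d^k=h^k-h'^k\quad(k>j).
\]
Since $S'_j$ is independent of $h^k$, we have $\E\ip\eta{h^k}=\E\ip{\xi^j}{h^k}$. Exchanging $S_j$ and $S_j'$ shows that $\E\ip\eta{h'^k}=-\E\ip\eta{h^k}$. Thus
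\begin{equation}\label{sym}
\E\ip\eta{d^k}=2\,\E\ip{\xi^j}{h^k}.
\end{equation}

Define $a^{j+1}=b^{j+1}=0$ and, for $k>j$,
\[
a^{k+1}=a^k+S_kd^k,\qquad b^{k+1}=\beta_k(b^k+S_kd^k).
\]
Induction in \eqref{sys} gives $z^k-z'^k=\eta+a^k$ and $m^k-m'^k=B_{j,k-1}\eta+b^k$, so that
\[
w^k-w'^k=(1-B_{j,k})\eta+a^k-\beta_kb^k.
\]
Multiply \eqref{ne}, for the pair $w^k,w'^k$, by $s_k$. Since $(1+c)s_k\le1$, we get $2\ip{w^k-w'^k}{d^k}+(1+c)\|d^k\|^2\le0$. In other words,
\begin{equation}\label{q}
2(1-B_{j,k})\ip\eta{d^k}\le-q_k,\qquad q_k:=2\ip{a^k-\beta_kb^k}{d^k}+(1+c)\|d^k\|^2.
\end{equation}

Let $v_k=B_{j,k-1}\E V(a^k,b^k)$. Then $v_k\ge0$ and $v_{j+1}=0$. The triple $(a^k,b^k,d^k)$ is independent of $S_k$. Lemma \ref{disc}, multiplied by $B_{j,k-1}$, therefore yields $v_{k+1}\le v_k+B_{j,k}\E q_k$. The numbers $\lambda_k=1/(1-B_{j,k})$ are positive and nonincreasing in $k$. By \eqref{sym}, \eqref{q} and summation by parts,
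\begin{align*}
4\sum_{k=j+1}^NB_{j,k}\E\ip{\xi^j}{h^k}&\le\sum_{k=j+1}^N\lambda_k(v_k-v_{k+1})\\
&=\sum_{k=j+2}^N(\lambda_k-\lambda_{k-1})v_k-\lambda_Nv_{N+1}\le0.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $x^*\in\Fix T$.

\emph{Step 1: estimates in mean square.} Split the momentum as $m^k=Py^k+u^k$, where
\[
y^1=P^{-1}m^1,\quad y^{k+1}=\beta_k(y^k+h^k),\qquad u^1=0,\quad u^{k+1}=\beta_k(u^k+\xi^k).
\]
Then $\beta_ku^k=\sum_{j<k}B_{j,k}\xi^j$. Put
\begin{gather*}
G_k=\tn{z^k-x^*}^2+\|y^k\|_P^2,\qquad\gamma_k=s_k\big(1-(1+c)s_k\big)\ge0,\\
D_k=\|y^k\|_P^2+2\alpha t\|h^k\|_P^2-2\beta_k\ip{Py^k}{h^k}-\beta_k^2\|y^k+h^k\|_P^2.
\end{gather*}
Since $c\|h^k\|^2\ge2\alpha t\|h^k\|_P^2$, inequality \eqref{basic} implies
\begin{equation}\label{G}
\E_kG_{k+1}\le G_k+2\beta_k\ip{u^k}{h^k}-D_k-\gamma_k\|g^k\|^2.
\end{equation}
For fixed $y^k$ and $h^k$, the expression $D_k$ is concave in $\beta_k$. At $\beta_k=\alpha$ it equals $(1-\alpha^2)\|y^k-th^k\|_P^2$. Hence
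\begin{equation}\label{D}
D_k\ge\frac{\beta_k}\alpha(1-\alpha^2)\|y^k-th^k\|_P^2+\Big(1-\frac{\beta_k}\alpha\Big)\big(\|y^k\|_P^2+2\alpha t\|h^k\|_P^2\big)\ge0.
\end{equation}
By Lemma \ref{corr},
\[
\sum_{k=1}^N\beta_k\E\ip{u^k}{h^k}=\sum_{j=1}^{N-1}\sum_{k=j+1}^NB_{j,k}\E\ip{\xi^j}{h^k}\le0.
\]
Taking expectations in \eqref{G} and summing, we arrive at
\begin{equation}\label{energy}
\E G_{N+1}+\sum_{k=1}^N\E\big(D_k+\gamma_k\|g^k\|^2\big)\le G_1.
\end{equation}
Now $\gamma_k\ge\rho_k(1-\rho_k/\rho^*)$, and $G_1=\tn{x^1-x^*}^2$ when $m^1=0$. This proves \eqref{rate}.

At the endpoint $\rho_k=\rho^*$ the number $\gamma_k$ may vanish, so we also need the information in $D_k$. By \eqref{D}, both $\|y^k-th^k\|^2$ and $(\alpha-\beta_k)^2\|y^k+h^k\|^2$ are at most $CD_k$, where $C$ depends only on $\alpha$ and $\min_ip_i$. Furthermore,
\begin{align*}
y^{k+1}-y^k&=-(1-\alpha)(y^k-th^k)-(\alpha-\beta_k)(y^k+h^k),\\
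t(h^{k+1}-h^k)&=(y^{k+1}-y^k)-(y^{k+1}-th^{k+1})+(y^k-th^k).
\end{align*}
By \eqref{energy}, $\sum_k\E D_k$ and $\sup_k\E\|y^k\|^2$ are finite. It follows that
\begin{equation}\label{h}
\sup_k\E\|h^k\|^2<\infty,\qquad\sum_k\E\|h^{k+1}-h^k\|^2<\infty.
\end{equation}
In particular, $h^{k+1}-h^k\to0$ a.s.

\emph{Step 2: a supermartingale.} Define
\[
H^k=\E_k\sum_{l\ge k}B_{k,l}h^l,\qquad K_k=2\ip{u^k}{H^k}.
\]
We have $B_{k,l}\le\alpha^{l-k+1}$ and $\|\xi^j\|\le\|h^j\|$. By \eqref{h}, the series converges in $L^2$, and $(H^k)$ and $(u^k)$ are bounded in $L^2$. Using $\beta_k\E_kH^{k+1}=H^k-\beta_kh^k$, and then Lemma \ref{corr} with $N\to\infty$, we find
\[
\E_kK_{k+1}=2\ip{u^k}{H^k-\beta_kh^k}+2\sum_{l>k}B_{k,l}\E_k\ip{\xi^k}{h^l}\le K_k-2\beta_k\ip{u^k}{h^k}.
\]
Adding \eqref{G} shows that $(G_k+K_k)$ is a supermartingale. It is bounded in $L^1$, so by Doob's theorem \cite{W} it converges a.s.\ to a finite limit.

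Let $e_k=\E_k\sum_{l\ge1}\alpha^{|l-k|}\|h^l-h^k\|$. The inequalities of Jensen and Minkowski give
\[
\Big(\sum_k\E e_k^2\Big)^{1/2}\le2\sum_{n\ge1}n\alpha^n\Big(\sum_k\E\|h^{k+1}-h^k\|^2\Big)^{1/2}<\infty,
\]
so $e_k\to0$ a.s. Both $\|u^k\|$ and $\|H^k\|$ are at most $t\|h^k\|+e_k$. Therefore
\begin{equation}\label{K}
|K_k|\le2(t\|h^k\|+e_k)^2.
\end{equation}
Since $\|z^k-x^*\|^2\le(G_k+K_k)+|K_k|$, there is an a.s.\ finite random variable $M\ge0$ with
\begin{equation}\label{M}
\|z^k-x^*\|\le M+2t\|h^k\|\qquad\text{for all }k.
\end{equation}

\emph{Step 3: $h^k\to0$ almost surely.} Apply Lemma \ref{levy}, for all blocks $i$ and all integers $r,L\ge1$, to the events
\[
A_k=\big\{\|h^k\|\ge1/r,\ \|h_i^k\|\ge\|h^k\|/\sqrt J\big\}.
\]
Consider an outcome outside the countably many null sets met so far, and suppose that $h^k\not\to0$. Then $A_k$ occurs infinitely often for some $i$ and $r$. For each $L$, so does $A_k\cap R_k$. Along these $k$,
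\[
z_i^{k+L}-z_i^k=\sum_{l=k}^{k+L-1}h_i^l=Lh_i^k+o(1).
\]
By \eqref{M},
\[
\frac L{\sqrt J}\|h^k\|\le2M+4t\|h^k\|+o(1).
\]
Dividing by $\|h^k\|\ge1/r$ gives $L/\sqrt J\le2rM+4t$ for every $L$, which is impossible.

So $h^k\to0$ a.s. As $\beta_k\le\alpha<1$, also $y^k\to0$ and $m^k\to0$. Hence $x^k-z^k\to0$ and $w^k-z^k\to0$. By \eqref{K}, $K_k\to0$. Consequently $G_k$, and with it $\tn{w^k-x^*}$, converges a.s.

\emph{Step 4: $g^k\to0$ almost surely.} By \eqref{energy}, $\sum_k\gamma_k\|g^k\|^2<\infty$ a.s. Fix an outcome for which this and the conclusions of Step 3 hold. Let $\delta>0$, and suppose that $\mathcal I=\{k:\|g^k\|\ge\delta\}$ is infinite. On $\mathcal I$ we have $s_k\le\|h^k\|/\delta\to0$, so $\gamma_k\ge s_k/2$ for large $k\in\mathcal I$. Thus $\sum_{k\in\mathcal I}s_k\|g^k\|^2<\infty$, which implies
\[
\sum_{k\in\mathcal I}s_k<\infty,\qquad\sum_{k\in\mathcal I}\|h^k\|<\infty.
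\]
Since $\sum_ks_k=\infty$, the complement of $\mathcal I$ is infinite. For large $k\in\mathcal I$, let $n=n(k)$ be the last index before $k$ that is not in $\mathcal I$. Then $n\to\infty$ and
\[
\|z^k-z^n\|\le\|h^n\|+\sum_{l\in\mathcal I,\ l>n}\|h^l\|\to0.
\]
As $T-I$ is $2$-Lipschitz, $\|g^k\|\le\delta+2\|w^k-w^n\|=\delta+o(1)$. So $\limsup_k\|g^k\|\le\delta$, and this also holds if $\mathcal I$ is finite. Hence $g^k\to0$.

Lemma \ref{opial} now applies to $(w^k)$. Since $x^k-w^k\to0$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{quasi}]
Write $X=\|m^k\|$ and $Y=\|h^k\|$. By \eqref{sys},
\[
\E_k\|m^{k+1}\|^2\le\alpha^2(X^2+2pXY+pY^2).
\]
Let $\lambda=1/(\alpha p(1+\kappa))$. Using $1-\alpha^2=\alpha^2p\kappa(2+\kappa)$ and comparing coefficients, we get
\[
2\alpha XY-c^\circ Y^2+\lambda\big[\alpha^2(X^2+2pXY+pY^2)-X^2\big]=-\frac{\alpha(2+\kappa)}{\kappa(1+\kappa)}(Y-\kappa X)^2.
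\]
Put $W_k=\tn{z^k-x^*}^2+\lambda\|m^k\|^2$ for $x^*\in\Fix T$. Then \eqref{basic} gives
\[
\E_kW_{k+1}\le W_k-s_k\big(1-(1+c^\circ)s_k\big)\|g^k\|^2.
\]
By hypothesis, $\inf_ks_k(1-(1+c^\circ)s_k)>0$. So, almost surely, $W_k$ converges and $g^k\to0$. Then $h^k\to0$ and $m^k\to0$. Hence $x^k-w^k\to0$ and $\tn{w^k-x^*}$ converges, and Lemma \ref{opial} completes the proof.
\end{proof}

\subsection{Connections to other algorithms}

\emph{Condition \eqref{old}.} By \cite{BCH} (restated as \cite[Lemma 3.2]{WTP}), the parameter conditions of \cite{WTP} ensure convergence of the deterministic iteration for every nonexpansive $T$ with a fixed point. Theorem \ref{sharp}(i) below, with $p=1$, then shows that the right side of \eqref{old} is at most $\rho^*(\alpha,1)$. Hence Theorem \ref{main} contains \cite[Theorem 5.1]{WTP}. The case $\alpha=0$ is included because $\rho^*(\alpha,p)\to1$ as $\alpha\to0$. The proofs in \cite[(5.6)]{WTP} and \cite[(2.6)]{WYTP} identify a conditional expectation with a realized value, and we have not relied on them.

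\emph{Averaged operators.} If $T$ is $a$-averaged, apply Theorem \ref{main} to $I+(T-I)/a$. The bound becomes $a\rho_k\le\rho^*(\alpha,p)$. For $a=1/2$ and $\rho_k\equiv1$, which covers the proximal point and Douglas--Rachford methods, it reads
\[
\alpha\le\frac2{3+\sqrt{1+8p}},
\]
and it is exact for the class of $\frac12$-averaged operators by Theorem \ref{sharp}(i). At $p=1$ this is the constant $1/3$ of Alvarez and Attouch \cite{AA}. It tends to $1/2$ as $p\to0$.

\emph{Other inertial schemes.} Tran-Dinh and Luo \cite{TL} obtain accelerated rates and almost sure convergence for a block method with a correction term, which evaluates the operator at two points per step. Yang et al.\ \cite{Y} prove finite-horizon residual bounds for a method with two extrapolations and noise of bounded variance. Wu \cite{Wu} compares coupled trajectories of a stochastic Nesterov method to prove contraction under strong monotonicity. These results concern other iterations or other hypotheses, and they do not give the convergence region of \eqref{it}.

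\section{Sharpness of the thresholds}

\subsection{Divergence above the thresholds}

\begin{thm}\label{sharp}
Take any sampling law satisfying Assumption \ref{samp}, and suppose that $\dim\Z_i\ge2$ for some block with $p_i=p$. Let $\alpha_k\equiv\alpha\in(0,1)$ and $\rho_k\equiv\rho$.\\
(i) If $\rho>\rho^*(\alpha,p)$, there are a linear isometry $T$ and initial points $x^0=x^1$ such that $\|x^k\|\to\infty$ almost surely.\\
(ii) If $\rho>\rho^\circ(\alpha,p)$, there are a continuous quasi-nonexpansive $T$, with $I-T$ demiclosed at $0$, and initial points $x^0=x^1$ such that $\|x^k\|\to\infty$ with positive probability.
\end{thm}

\begin{rmk}
For constant $\alpha\in(0,1)$ and $\rho>0$, Algorithm 1 therefore converges a.s., for all spaces, all initial points and all nonexpansive operators with a fixed point, \emph{if and only if} $\rho\le\rho^*(\alpha,p)$. For quasi-nonexpansive operators we make no claim at the single value $\rho=\rho^\circ(\alpha,p)$.
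\end{rmk}

\subsection{Proof of divergence}

We use rotations, the classical test case for such iterations. Identify a plane in $\Z_i$ with $\mathbb C$. Our operators preserve this plane and leave the component orthogonal to it unchanged. We start from $x^0=x^1=1\in\mathbb C$. Let $\varepsilon_k\in\{0,1\}$ indicate whether $S_k$ selects block $i$, with $\varepsilon_k=0$ for $k\le0$, and put $s=\rho/(1-\alpha)$. If the operator rotates $w^k$ by the angle $\theta_k$, then \eqref{sys} becomes
\begin{equation}\label{rot}
\begin{gathered}
z^{k+1}=z^k+\varepsilon_kh^k,\qquad m^{k+1}=\alpha(m^k+\varepsilon_kh^k),\\
w^k=z^k-\alpha m^k,\qquad h^k=s(e^{\mathrm i\theta_k}-1)w^k,
\end{gathered}
\end{equation}
with $z^1=1$, $m^1=0$ and $x^k=z^k-m^k$.

Extend $(\varepsilon_k)_{k\ge1}$ to an i.i.d.\ sequence $(\hat\varepsilon_k)_{k\in\mathbb Z}$. For a real function $\varphi$ on $\{0,1\}^{\mathbb N}$ that is square integrable under the Bernoulli$(p)$ product law, set
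\begin{gather*}
\hat a_k=\varphi(\hat\varepsilon_{k-1},\hat\varepsilon_{k-2},\dots),\qquad\hat b_k=\sum_{n\ge1}\alpha^n\hat\varepsilon_{k-n}\hat a_{k-n},\\
Q(\varphi)=\E\big[2\alpha\hat a_0\hat b_0-(1/s-1)\hat a_0^2\big].
\end{gather*}
Since $\|\hat b_0\|_{L^2}\le t\|\varphi\|_{L^2}$, the quadratic form $Q$ is continuous on $L^2$.

\begin{lem}\label{growth}
Let $\varphi\ge1$ depend on finitely many variables, and let $Q(\varphi)>0$. For all small enough $\theta>0$, and any angles satisfying
\begin{equation}\label{ang}
0\le\theta_k-\theta\varphi(\varepsilon_{k-1},\varepsilon_{k-2},\dots)\le\theta^2,
\end{equation}
the recursion \eqref{rot} has $w^k\ne0$ for every $k$ along every $0$--$1$ sequence. Almost surely, $|w^k|$ and $|x^k|$ grow exponentially.
\end{lem}

\begin{proof}
The constants in $O(\cdot)$ depend only on $\alpha$, $s$ and $\varphi$. Put $a_k=\theta_k/\theta$, so that $a_k\le A:=1+\max\varphi$. Let $b_1=0$ and $b_{k+1}=\alpha(b_k+\varepsilon_ka_k)$. With $r_k=m^k/z^k$ and $\eta_k=s(e^{\mathrm i\theta_k}-1)(1-\alpha r_k)$, we have
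\[
z^{k+1}=(1+\varepsilon_k\eta_k)z^k,\qquad r_{k+1}=\frac{\alpha(r_k+\varepsilon_k\eta_k)}{1+\varepsilon_k\eta_k}.
\]
If $|r_k|\le1$, then $|\eta_k|\le2sA\theta$, and for small $\theta$ we get $|r_{k+1}|\le\frac{1+\alpha}2(|r_k|+2sA\theta)$. By induction, $z^k\neq0$ and $r_k=O(\theta)$ uniformly in $k$. Thus $w^k/z^k$ and $x^k/z^k$ are $1+O(\theta)$, and $w^k\ne0$.

Next, $\eta_k=\mathrm is\theta a_k+O(\theta^2)$, so $r_{k+1}=\alpha(r_k+\mathrm is\theta\varepsilon_ka_k)+O(\theta^2)$. As $\alpha<1$, this gives $r_k=\mathrm is\theta b_k+O(\theta^2)$. Hence
\[
\operatorname{Re}\eta_k=-\tfrac12s\theta^2a_k^2+\alpha s^2\theta^2a_kb_k+O(\theta^3).
\]
From $\log|1+\eta|^2=2\operatorname{Re}\eta-\operatorname{Re}(\eta^2)+O(|\eta|^3)$ we obtain
\[
\log\frac{|z^{k+1}|^2}{|z^k|^2}=s^2\theta^2\varepsilon_k\big[2\alpha a_kb_k-(1/s-1)a_k^2\big]+O(\theta^3).
\]
For large $k$ we have $a_k=\hat a_k+O(\theta)$ and $b_k=\hat b_k+O(\theta)$. Also, $\hat\varepsilon_k$ is independent of $(\hat a_k,\hat b_k)$. Birkhoff's ergodic theorem now gives, almost surely,
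\[
\liminf_{k\to\infty}\frac1k\log|z^k|^2\ge ps^2\theta^2Q(\varphi)-O(\theta^3),
\]
which is positive for small $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(i) For $\varphi\equiv1$ we have $\E\hat b_0=pt$. Hence $Q(\varphi)=1+c-1/s$, which is positive because $\rho>\rho^*$. Apply Lemma \ref{growth} with $\theta_k\equiv\theta$, that is, with $Tw=e^{\mathrm i\theta}w$ on $\mathbb C$.

(ii) We first find a suitable $\varphi$. The hypothesis says that $1/s-1<2\alpha/\kappa$. For $0<\nu<\kappa$, the number $\chi(\nu)=\alpha^2\E(1+\nu\hat\varepsilon_0)^2$ is less than $1$, and it tends to $1$ as $\nu\uparrow\kappa$. So the nonnegative series
\[
U_k=\sum_{n\ge1}\alpha^n\hat\varepsilon_{k-n}\prod_{l=1}^{n-1}(1+\nu\hat\varepsilon_{k-l})
\]
converges in $L^2$. It satisfies $U_{k+1}=\alpha(1+\nu\hat\varepsilon_k)U_k+\alpha\hat\varepsilon_k$. Choose $\varphi$ so that $\hat a_k=1+\nu U_k$. Then $U_{k+1}=\alpha(U_k+\hat\varepsilon_k\hat a_k)$, whence $\hat b_k=U_k$.

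Stationarity and nonnegativity give $\E U_0^2\ge\chi(\nu)\E U_0^2+\alpha^2p$. Thus, as $\nu\uparrow\kappa$, we have $\E U_0^2\to\infty$ and
\[
\frac{Q(\varphi)}{\E U_0^2}\to2\alpha\kappa-(1/s-1)\kappa^2>0.
\]
Fix $\nu$ with $Q(\varphi)>0$, and replace $\varphi$ by its conditional expectation given its first $L$ variables. For large $L$, continuity of $Q$ shows that the new $\varphi$ satisfies the hypotheses of Lemma \ref{growth}. Fix $\theta$ as in that lemma, small enough that $\theta\max\varphi+\theta^2<\pi$.

The angles now depend on the history, and we must realize them by a single operator. Let $\mathcal W$ consist of the empty word and all finite $0$--$1$ words that begin with $1$. A word $\omega=\varepsilon_1\cdots\varepsilon_{k-1}$ of length $|\omega|=k-1$ will receive an angle $\theta_\omega$ in the interval \eqref{ang}. Its state $(z_\omega,m_\omega,w_\omega)$ under \eqref{rot} is determined by the angles of its proper prefixes. With $h_\omega=s(e^{\mathrm i\theta_\omega}-1)w_\omega$, we have
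\begin{equation}\label{ray}
w_{\omega10^n}=z_\omega-\alpha^{n+2}m_\omega+(1-\alpha^{n+2})h_\omega\qquad(n\ge0).
\end{equation}
Since $w_\omega\ne0$, each of these points is an injective function of $\theta_\omega$. They are pairwise distinct unless $h_\omega=-m_\omega$.

Enumerate $\mathcal W$ by increasing length. By avoiding countably many values, choose each $\theta_\omega$ so that the points \eqref{ray} differ from one another, from $1$, and from the points \eqref{ray} of all earlier words. Every nonempty word of $\mathcal W$ has a unique form $\omega10^n$ with $\omega\in\mathcal W$. Hence $\omega\mapsto w_\omega$ is injective on $\mathcal W$.

Use these angles when $\varepsilon_1=1$, and any angles satisfying \eqref{ang} otherwise. By Lemma \ref{growth}, there is $k_0$ such that the event
\[
\Omega_0=\{\varepsilon_1=1,\ |w^k|\ge k-k_0\text{ for all }k\}
\]
has positive probability. The set $\Lambda=\{w_\omega:\omega\in\mathcal W,\ |w_\omega|\ge|\omega|+1-k_0\}$ has finitely many points in each bounded region, so it is closed and discrete. By Tietze's theorem, the map $w_\omega\mapsto\theta_\omega$ on $\Lambda$ extends to a continuous function $\Theta:\mathbb C\to[\theta,\pi]$. Put $Tw=e^{\mathrm i\Theta(w)}w$ on $\mathbb C$.

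This operator is continuous, $\Fix T$ is the orthogonal complement of the plane, and $T$ preserves the distance to each fixed point. The operator $I-T$ depends continuously on the component in the plane alone, so it is demiclosed at $0$. On $\Omega_0$ all the points $w^k$ lie in $\Lambda$. By induction, Algorithm 1 for $T$ coincides there with \eqref{rot}, and therefore $\|x^k\|\to\infty$.
\end{proof}

\section{Application to stochastic approximation}

\subsection{Problem setting}

Let $\mathcal X$ be a Euclidean space. When a data set is split into $N$ batches, the learning problem takes the form
\begin{equation}\label{sum}
\min_{x\in\mathcal X}\sum_{n=1}^N\big(f_n(x)+g_n(x)\big).
\end{equation}

\begin{ass}\label{conv}
Each $f_n$ is convex with an $\ell$-Lipschitz gradient, where $\ell>0$. Each $g_n$ is proper, convex and lower semicontinuous. Problem \eqref{sum} has a solution, and $\bigcap_n\operatorname{ri}\operatorname{dom}g_n\ne\emptyset$.
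\end{ass}

\subsection{A stochastic minibatch primal-dual algorithm}

We take one block $(x_n,y_n)\in\mathcal X^2$ per batch, so that $J=N$. The following method is a relaxed form of the algorithm PSMPDS of \cite{WTP}, with scalar step sizes.

\begin{algorithm}[H]
\caption{Relaxed inertial minibatch primal-dual splitting.}
Initialization: take $x^0,x^1,y^0,y^1\in\mathcal X^N$ and step sizes $\mu,\sigma>0$.\\
Step $k\ge1$: form $\hat x=x^k+\alpha_k(x^k-x^{k-1})$ and $\hat y=y^k+\alpha_k(y^k-y^{k-1})$, and let $\bar x,\bar y$ be the averages of their $N$ components. For $n\in\zeta^{k+1}$, set
\begin{align*}
\tilde y_n&=\hat y_n-\bar y+\sigma(\hat x_n-\bar x),\\
\tilde x_n&=\operatorname{prox}_{\mu g_n}\big(\hat x_n-\mu\nabla f_n(\hat x_n)-\mu(2\tilde y_n-\hat y_n)\big),\\
(x_n^{k+1},y_n^{k+1})&=(1-\rho_k)(\hat x_n,\hat y_n)+\rho_k(\tilde x_n,\tilde y_n).
\end{align*}
For $n\notin\zeta^{k+1}$, set $(x_n^{k+1},y_n^{k+1})=(\hat x_n,\hat y_n)$.
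\end{algorithm}

\begin{thm}
Under Assumptions \ref{samp} and \ref{conv}, let $1/\mu-\sigma>\ell/2$ and $\delta=2-\frac\ell2(1/\mu-\sigma)^{-1}$. Suppose that $0\le\alpha_k\le\alpha$, $0\le\rho_k\le\delta\rho^*(\alpha,p)$ and $\sum_k\rho_k=\infty$. Then, almost surely, $x_1^k,\dots,x_N^k$ converge to a common solution of \eqref{sum}.
\end{thm}

\begin{proof}
Let $\mathcal C=\{x\in\mathcal X^N:x_1=\dots=x_N\}$. The map $T:(\hat x,\hat y)\mapsto(\tilde x,\tilde y)$, with all batches updated, is Condat's primal-dual operator for $\sum_nf_n(x_n)+\sum_ng_n(x_n)+\iota_{\mathcal C}(x)$, with the identity as linear operator. By the proof of \cite[Theorem 3.1]{C}, it is $(1/\delta)$-averaged for the squared norm
\[
\sum_{n=1}^N\big(\mu^{-1}\|x_n\|^2+2\ip{x_n}{y_n}+\sigma^{-1}\|y_n\|^2\big).
\]
The blocks $(x_n,y_n)$ are mutually orthogonal in this norm.

A pair $(x,y)$ is fixed by $T$ exactly when $x\in\mathcal C$, $\sum_ny_n=0$ and $-y_n\in\nabla f_n(x_n)+\partial g_n(x_n)$ for all $n$. Such pairs exist by Assumption \ref{conv} and the sum rule for subdifferentials, and for each of them $x_1$ solves \eqref{sum}. Algorithm 2 is Algorithm 1 for the nonexpansive operator $I+\delta(T-I)$ with relaxations $\rho_k/\delta$. Theorem \ref{main} gives the result.
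\end{proof}

\section{Conclusion}

The largest relaxation that guarantees almost sure convergence of the randomized inertial Krasnosel'skii--Mann iteration for nonexpansive operators is $(1-\alpha)^2/(1-\alpha+2p\alpha^2)$. It depends on the sampling law only through the largest activation probability, and it remains valid for arbitrary inertial parameters in $[0,\alpha]$. Quasi-nonexpansive operators have a strictly smaller threshold when $p<1$, because they can align their residual with the sampling noise in the momentum. The results concern the region of convergence; they do not assert that inertia improves the worst-case speed.

\end{document}
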